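# A SHORT PROOF OF AN INTERIOR UNIFORM RATE FOR KERNEL ESTIMATES UNDER α-MIXING, FOR KERNELS WITH INTEGRABLE FOURIER TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Zhang, Feng and Zhang (2006) state the uniform rate $O_p(h_n^J+n^{-1/2}h_n^{-s})$ for the kernel estimate of a conditional mean from α-mixing data. Their proof uses two unstated assumptions: the kernel has an integrable Fourier transform, and the smoothing window stays where the density and the mean function are smooth. Under their conditions and these two assumptions, we give a short self-contained proof, which also yields a bound for every sample size. Two examples show that the theorem is false if either assumption is omitted.

2020 Mathematics Subject Classification: Primary 62G08, Secondary 62G20.

Keywords and phrases: kernel estimate, α-mixing, uniform convergence rate, Hartley transform.

## 1. Introduction

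Let $Z=(Y,X)$, where $X$ is $s$-dimensional, and let $G(z,\theta)$ be a known real measurable function. Many nonparametric and semiparametric procedures need a uniformly accurate estimate of

$$m(x,\theta)=E(G(Z,\theta)\mid X=x). \tag{1}$$

The main result of Han, Zhang, Feng and Zhang [5, Theorem 2] gives a rate for the kernel estimate of (1) from an α-mixing sample. The shortest route to this rate known to us is Fourier inversion. It goes back to Parzen [8], was developed for dependent data by Bierens [2] and Andrews [1], and is followed in [5]. Sharper rates, under further assumptions and with longer proofs, are given by Hansen [6] and Doukhan and Lang [4].

We keep Fourier inversion and Taylor's formula, and shorten the argument around them. The gain is in the steps of the classical method and does not come from a new principle.

- Complex sums, or pairs of sine and cosine sums, are replaced by one real sample mean. For this we use Hartley's form of the Fourier integral [7]. A version with a random phase appears in [9].
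- The variance of this mean is bounded directly from the definition of α-mixing. The bound is that of Davydov [3]. The argument is that of Rio [10], based on Hoeffding's covariance identity, with Markov's inequality in place of quantile functions.
- One deterministic inequality handles the ratio, so no lower bound for the random denominator is needed. Related inequalities for ratios are given in [4].

The theorem of [5] cannot be proved exactly as printed, because it is then false (Proposition 1). We add only the two assumptions that its proof already uses.

## 2. Estimation and Main Result

Fix $\theta$ and omit it from the notation. Let $f$ be the density of $X$, and put $g=mf$ and $h=h_n$. The estimates are

$$\hat f(x)=\frac1{nh^s}\sum_{j=1}^nK\Big(\frac{X_j-x}h\Big),\qquad \hat g(x)=\frac1{nh^s}\sum_{j=1}^nG(Z_j)K\Big(\frac{X_j-x}h\Big), \tag{2}$$

and $\hat m=\hat g/\hat f$, with $\hat m=0$ where $\hat f=0$. Let $U$ be an open subset of $R^s$ and let $J\ge2$.

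For $l\ge1$, the mixing coefficient $\alpha(l)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all $A\in\sigma(Z_i,\,i\le j)$ and all $B\in\sigma(Z_i,\,i\ge j+l)$. We put $\alpha(0)=1$.

**Conditions:**

**C1.** The sequence $\{Z_j\}$ is strictly stationary, and $\sum_l\alpha(l)^{\delta/p}<\infty$ for some $\delta>0$, where $p=2+\delta$.

**C2.** $E|G(Z)|^p\le M<\infty$, and $m$ and its partial derivatives up to order $J$ are continuous and bounded on $U$.

**C3.** On $U$, we have $f\ge c_1>0$, and $f$ and its partial derivatives up to order $J$ are continuous and bounded.

**C4.** $K$ is continuous and even, and vanishes for $|u|>\rho$. It has integral 1, and its moments of degrees $1,\dots,J-1$ are zero.

**C5.** $h\to0$ and $nh^{2s}\to\infty$.

**C6.** The Fourier transform $\varphi(t)=(2\pi)^{-s}\int\cos(t'u)K(u)\,du$ is absolutely integrable.

Conditions C1-C5 are those of [5], except that we allow $K$ to take negative values, as it must when $J>2$. Condition C6 is used without mention in the proof of Lemma 2 of [5]. It holds, for example, for the univariate triangular, Epanechnikov and biweight kernels and for their products.

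The Taylor expansion in Lemma 1 of [5] needs smoothness throughout the window around $x$. Accordingly, write

$$U_h=\{x:\ x+hu\in U\text{ whenever }|u|\le\rho\},\qquad \|q\|=\sup_{x\in U_h}|q(x)|,\qquad r_n=h^J+n^{-1/2}h^{-s},$$

with $\|q\|=0$ if $U_h$ is empty. The letter $C$ denotes constants that do not depend on $n$, $h$ or $x$.

**Lemma 1.** *Assume* C1. *If $w$ is real and measurable with $E|w(Z)|^p\le M$, then*

$$\operatorname{Var}\Big(\frac1n\sum_{j=1}^nw(Z_j)\Big)\le\frac Vn,\qquad\text{where } V=\frac{8p}{\delta}M^{2/p}\sum_{l\ge0}\alpha(l)^{\delta/p}. \tag{3}$$

**Theorem 1.** *Assume* C1-C4 *and* C6. *For all $n\ge1$ and $h>0$,*

$$E\|\hat g-g\|+E\|\hat f-f\|\le Cr_n. \tag{4}$$

**Theorem 2.** *Assume* C1-C4 *and* C6. *For all $n\ge1$ and $h>0$,*

$$E\min\{1,\|\hat m-m\|\}\le Cr_n. \tag{5}$$

*If* C5 *also holds, then $\|\hat m-m\|=O_p(r_n)$. In particular, for every compact $\mathbf X\subset U$,*

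$$\sup_{x\in\mathbf X}|\hat m(x)-m(x)|=O_p(h_n^J+n^{-1/2}h_n^{-s}). \tag{6}$$

The next result justifies the two added assumptions. It is not used in proving the theorems.

**Proposition 1.** *Let $s=1$, $J=2$, $G(Z)=Y$ and $h=n^{-1/6}$.*

(a) *There are i.i.d. data and a nonnegative kernel satisfying* C1-C6 *with $U=(0,1)$, and with $m$ and $f$ smooth on the support $[0,1]$, for which* (6) *fails on $\mathbf X=[0,1]$.*

(b) *For every positive sequence $\varepsilon_n\to0$, there are i.i.d. data and a nonnegative kernel satisfying* C1-C5 *with $U=(-2,2)$, for which $\sup_{|x|\le1}|\hat m(x)-m(x)|$ is not $O_p(\varepsilon_n)$.*

**Remark.** If the conditions of [5] are understood to hold on a neighbourhood of its compact set $\mathbf X$, then (6) is exactly the conclusion stated there. If $\mathbf X$ is understood to be the support of $X$, take $U$ to be its interior. Theorem 2 then covers all points farther than $\rho h$ from the boundary, and (a) shows that the boundary cannot in general be included. By (b), conditions C1-C5 alone guarantee no rate at all, even in the interior.

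## 3. Proof

**Proof of Lemma 1.** Write $w(Z_j)=\int_R I_j(a)\,da$, where

$$I_j(a)=1\{w(Z_j)>a\}\ \text{ for }a\ge0,\qquad I_j(a)=-1\{w(Z_j)\le a\}\ \text{ for }a<0.$$

Up to sign, $I_j(a)$ is the indicator of an event, and this event has probability at most $M|a|^{-p}$ by Markov's inequality. The absolute covariance of two indicators is at most the probability of either event. Here it is also at most $\alpha(l)$, where $l=|j-k|$. Since $w(Z)$ is square integrable, Fubini's theorem gives

$$
\begin{aligned}
|\operatorname{Cov}(w(Z_j),w(Z_k))|&\le\iint\min\{\alpha(l),M|a|^{-p},M|b|^{-p}\}\,da\,db\\
&=\int_0^{\alpha(l)}4(M/y)^{2/p}\,dy=\frac{4p}\delta M^{2/p}\alpha(l)^{\delta/p}.
\end{aligned}
$$

The first equality holds because, for $0<y<\alpha(l)$, the minimum exceeds $y$ exactly on a square of side $2(M/y)^{1/p}$. Each $l$ arises from at most $2n$ pairs $(j,k)$, and (3) follows. ∎

**Proof of Theorem 1.** Put $c(a)=\cos(a-\pi/4)$, so that $2c(a)c(b)=\cos(a-b)+\sin(a+b)$. Since $\varphi$ is even and integrable, sines integrate to zero against it. Since $K$ is continuous, Fourier inversion therefore gives, for all $u$ and $v$,

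$$K(u-v)=2\int\varphi(t)\,c(t'u)\,c(t'v)\,dt.$$

Let $S(t)$ be the sample mean of the variables $G(Z_j)c(t'X_j/h)$, minus its expectation. Substitution in (2) yields

$$\hat g(x)-E\hat g(x)=2h^{-s}\int\varphi(t)\,c(t'x/h)\,S(t)\,dt.$$

Now $|c|\le1$, so Lemma 1 gives $E|S(t)|\le(V/n)^{1/2}$ for every $t$. As $S(t)$ does not involve $x$,

$$E\|\hat g-E\hat g\|\le2h^{-s}(V/n)^{1/2}\int|\varphi(t)|\,dt. \tag{7}$$

For $x\in U_h$ and $|u|\le\rho$, Taylor's formula expresses $g(x+hu)-g(x)$ as a combination of monomials in $u$ of degrees $1,\dots,J-1$, plus a remainder bounded by $Ch^J$. The monomials integrate to zero against $K$, so

$$|E\hat g(x)-g(x)|=\Big|\int K(u)\{g(x+hu)-g(x)\}\,du\Big|\le Ch^J. \tag{8}$$

By (7) and (8), $E\|\hat g-g\|\le Cr_n$. The choice $G=1$ gives the bound for $\hat f$. ∎

**Proof of Theorem 2.** Fix a point of $U$, and put $e=|\hat m-m|$ and $B=1+\sup_U|m|$. If $\hat f\ne0$, then

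$$f\,(\hat m-m)=(\hat g-g)-\hat m\,(\hat f-f),\qquad |\hat m|\le B\max\{1,e\}.$$

Take absolute values and divide by $\max\{1,e\}$ to obtain

$$c_1\min\{1,e\}\le|\hat g-g|+B|\hat f-f|. \tag{9}$$

This also holds if $\hat f=0$, for then the last term is at least $c_1$. Taking suprema and expectations in (9), and using (4), proves (5).

Under C5 we have $r_n\to0$. For $\lambda>0$, Markov's inequality and (5) give $P(\|\hat m-m\|>\lambda r_n)\le C/\lambda$ as soon as $\lambda r_n<1$. Thus $\|\hat m-m\|=O_p(r_n)$. A compact subset of $U$ lies in $U_h$ for all small $h$, which gives (6). ∎

**Proof of Proposition 1.** Let $T(u)=\max\{1-|u|,0\}$. The chosen bandwidth satisfies C5, and $r_n=2h^2$.

(a) Take $X$ uniform on $[0,1]$, $Y=X$ and $K=T$. Then $\varphi(t)=(1-\cos t)/(\pi t^2)$ is integrable. The variables $\hat f(0)$ and $\hat g(0)/h$ have means $1/2$ and $1/6$, and variances at most $1/(nh)$. Hence $\hat m(0)/h\to1/3$ in probability. Since $m(0)=0$, the error at $0$ is not $O_p(h^2)$.

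(b) Take $X$ uniform on $[-2,2]$, and let $Y$ be an independent fair sign, so that $m=0$. We combine the usual gliding hump construction with the familiar fact that a fast oscillation can fit arbitrary signs.

Fix $n$ and put $u_j=X_j/h$. Almost surely, $u_1,\dots,u_n$ are linearly independent over the rationals. For such numbers, Kronecker's theorem states that the curve $t\mapsto(2tu_1,\dots,2tu_n)$ is dense in the torus $(R/2\pi\mathbb Z)^n$. By compactness, the largest distance from a point of the torus to the arc $|t|\le\lambda^{1/3}$ tends to zero as $\lambda\to\infty$. So for any signs $y_1,\dots,y_n$ we can choose $|t_\lambda|\le\lambda^{1/3}$ with $\cos(\lambda u_j^2-2t_\lambda u_j)\to y_j$ for every $j$. Put $v_\lambda=t_\lambda/\lambda$. Since $t_\lambda^2/\lambda\to0$,

$$v_\lambda\to0,\qquad\cos\big(\lambda(u_j-v_\lambda)^2\big)\to y_j\quad(j=1,\dots,n). \tag{10}$$

We now choose sample sizes $n_k$ and frequencies $\lambda_k$ inductively. Define

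$$K_0=T,\qquad K_k(u)=K_{k-1}(u)+4^{-k}T(u)\cos(\lambda_ku^2),$$

and, for the sample size under consideration, write

$$N_k(v)=\sum_{j=1}^nY_jK_k(u_j-v),\qquad Q(v)=\sum_{j=1}^nT(u_j-v).$$

At stage $k$, take $n=n_k$ larger than the earlier sample sizes, and so large that

$$k\varepsilon_n\le4^{-k-1},\qquad P(Q(0)>0)=1-(1-h/2)^n>1/2.$$

Let $\sigma=\pm1$ satisfy $\sigma N_{k-1}(0)\ge0$, and apply (10) with $y_j=\sigma Y_j$. As the trial value $\lambda$ of $\lambda_k$ tends to infinity,

$$\sigma N_k(v_\lambda)\to|N_{k-1}(0)|+4^{-k}Q(0),\qquad Q(v_\lambda)\to Q(0).$$

Thus, almost surely on $\{Q(0)>0\}$, the event

$$|N_k(v)|>\tfrac23\,4^{-k}Q(v)\quad\text{for some }|v|\le1 \tag{11}$$

occurs for all large $\lambda$. By Fatou's lemma, we can fix a nonrandom integer $\lambda_k$ for which (11) has probability greater than $1/2$.

The functions $K_k$ converge uniformly to a continuous even function $K_\infty$, with

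$$|K_\infty-K_k|\le\tfrac13\,4^{-k}T,\qquad\tfrac23T\le K_\infty\le\tfrac43T.$$

Therefore $K=K_\infty/\int K_\infty$ is a probability density satisfying C4 with $J=2$. For $n=n_k$ and $v$ as in (11), the strict inequality forces $Q(v)>0$, and

$$|\hat m(hv)|=\frac{|\sum_jY_jK_\infty(u_j-v)|}{\sum_jK_\infty(u_j-v)}>\frac{\frac13\,4^{-k}Q(v)}{\frac43\,Q(v)}=4^{-k-1}\ge k\varepsilon_{n_k}.$$

Since $|hv|\le1$, at each sample size $n_k$ we have $P(\sup_{|x|\le1}|\hat m(x)-m(x)|>k\varepsilon_{n_k})>1/2$. This proves (b). ∎
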